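\documentclass[11pt]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amssymb}
\usepackage{tikz}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\shapley}{\mathrm{Shapley}}
\newcommand{\Dx}{D_{\mathsf{x}}}
\newcommand{\Dn}{D_{\mathsf{n}}}
\newcommand{\sharpp}{\mathrm{\#P}}
\newcommand{\fpsharpp}{\mathrm{FP}^{\mathrm{\#P}}}
\newcommand{\qrst}{q_{\mathsf{RST}}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1.}\ }

\begin{document}

\title[A Short Proof of the Shapley Dichotomy]{A Short Proof of the Shapley
Dichotomy for Boolean Conjunctive Queries without Self-Joins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Livshits, Bertossi, Kimelfeld and Sebag proved that, for a fixed Boolean
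conjunctive query without self-joins, the Shapley value of a database fact is
computable in polynomial time if the query is hierarchical, and is
$\fpsharpp$-complete under Turing reductions otherwise. We give a short and
self-contained proof of this dichotomy. Earlier proofs of hardness separate the
Shapley coefficients by solving linear systems, and rely on the hardness of
restricted counting problems. We observe that when the number of endogenous
facts is a prime $p$, the coefficients, scaled by $p!$, are just alternating
signs modulo $p$. This yields a direct reduction from \#SAT by Chinese
remaindering, with no linear algebra. The tractable case follows from Owen's
integral formula and a single recurrence.
\end{abstract}

\maketitle

\section{Introduction}

The Shapley value~\cite{Sha53} divides the gain of a cooperative game among its
players. The players enter in a uniformly random order, and each is paid the
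expected increase that its entry brings about. If there are $m$ players, then a
given set of $k$ others is exactly the set that precedes a given player with
probability $k!\,(m-1-k)!/m!$. We call these numbers the \emph{Shapley
coefficients}.

Livshits, Bertossi, Kimelfeld and Sebag~\cite{LBKS21} used this value to measure
how much a database fact contributes to the answer of a query. In their game,
the \emph{endogenous} facts are the players, the \emph{exogenous} facts are
always present, and the gain is the answer. Their main theorem classifies the
Boolean Conjunctive Queries (CQs) without self-joins by data complexity: the
value is computable in polynomial time for the hierarchical queries, and is
$\fpsharpp$-complete for all the others.

The difficult half of the theorem is hardness, and the difficulty lies in the
coefficients. A Shapley value is a weighted count of sets of facts, in which
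sets of different sizes have different weights. The original proof, and the
later proofs of Kara, Olteanu and Suciu~\cite{KOS24} and of Bienvenu, Figueira
and Lafourcade~\cite{BFL24}, all recover the count for each size separately. To
do so, they construct a family of instances whose Shapley values form an
invertible linear system.

In this article, we prove the full dichotomy without separating the sizes. If
the number of players is a prime $p$, then Wilson's theorem gives
\[
k!\,(p-1-k)!\equiv(-1)^{k+1}\pmod p .
\]
Hence, the Shapley value of any one fact reveals, modulo $p$, the number of
even sets that satisfy the query minus the number of odd ones. The signs are
useful, because they allow unwanted sets to cancel. For every non-hierarchical
Boolean CQ $q$ without self-joins, every CNF formula $\varphi$ (apart from
trivial cases), and every prime $p$ above a bound linear in the size of
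$\varphi$, we construct a database $D$ with $p$ endogenous facts such that
\[
p!\cdot\shapley(D,q,f)\equiv-\#\varphi\pmod p
\]
for each endogenous fact $f$. Here $\#\varphi$ is the number of satisfying
assignments. Repeating this for several primes determines $\#\varphi$. The
argument needs no matrix, no interpolation and no distinguished fact, and the
only hardness result that it assumes is that of \#SAT.

What we contribute is the congruence and its use in the reduction. The other
ingredients have earlier sources, and we prove each of them in the form we
need. Counting modulo many primes is the strategy of Brightwell and
Winkler~\cite{BW91} for linear extensions. The cancellation gadget is a
bipartite variant of one by Roune and S\'aenz-de-Cabez\'on~\cite{RS13}. The
encoding of a graph as a database, and the recurrence for hierarchical queries,
are due to Dalvi and Suciu~\cite{DS04}. The integral formula that we use for
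tractability is Owen's~\cite{Owe72}.

Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:shapley}
defines the Shapley value of a fact and derives two formulas for it, one for
each side of the dichotomy. Section~\ref{sec:complexity} proves the dichotomy.
We compare the proof with its predecessors in Section~\ref{sec:related}, and
close with Section~\ref{sec:conclusions}.

\section{Preliminaries}\label{sec:prelim}

\head{Databases}
A \emph{fact} is an expression $R(c_1,\dots,c_k)$, where $R$ is a relation
symbol of arity $k$ and the $c_i$ come from an infinite set of constants. A
\emph{database} $D$ is a finite set of facts, partitioned into a set $\Dx$ of
\emph{exogenous} facts and a set $\Dn$ of \emph{endogenous} facts.

\head{Conjunctive queries}
A \emph{Boolean query} $q$ assigns to each finite set $F$ of facts a value
$q(F)\in\{0,1\}$. We say that $F$ \emph{satisfies} $q$ if $q(F)=1$. An
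\emph{atom} is like a fact, except that it may contain variables as well as
constants. A \emph{Boolean CQ} is a finite set of atoms. It is satisfied by $F$
if there is a \emph{homomorphism} to $F$, that is, an assignment of constants to
the variables that turns every atom into a fact of $F$. In particular, the empty
CQ is always satisfied. A CQ is \emph{without self-joins} if its atoms have
pairwise distinct relation symbols.

We write $A_x$ for the set of atoms in which the variable $x$ occurs. A Boolean
CQ is \emph{hierarchical} if, for all variables $x$ and $y$, the sets $A_x$ and
$A_y$ are disjoint or one of them contains the other. The standard example of a
non-hierarchical query is
\[
\qrst=\{R(x),\,S(x,y),\,T(y)\}.
\]

\head{Complexity}
The query is always fixed, and the input consists of a database and one of its
endogenous facts. The class $\fpsharpp$ consists of the functions computable in
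polynomial time with a $\sharpp$ oracle. As in~\cite{LBKS21}, hardness refers to
polynomial-time Turing reductions. The problem \#SAT asks for the number
$\#\varphi$ of satisfying assignments of a CNF formula $\varphi$. It is
$\sharpp$-complete~\cite{Val79}, and hence $\fpsharpp$-hard.

\head{Primes}
We use three textbook facts~\cite{HW08}.
\begin{itemize}
\item \emph{Wilson's theorem:} $(p-1)!\equiv-1\pmod p$ for every prime $p$.
\item \emph{Chebyshev's bound:} the $j$th prime is $O(j\log j)$.
\item \emph{The Chinese remainder theorem:} a nonnegative integer that is
smaller than a product of distinct primes is determined by its residues modulo
these primes. It can be computed from them in polynomial time by Euclid's
algorithm.
\end{itemize}

\section{Shapley Value of Database Facts}\label{sec:shapley}

In this section, $q$ is an arbitrary Boolean query, $D$ is a database,
$m=|\Dn|$, and $f\in\Dn$. For $E\subseteq\Dn$ we write $v(E)=q(\Dx\cup E)$.

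\begin{defi}[\cite{LBKS21}]
The \emph{Shapley value} of $f$ for $q$ is
\begin{equation}\label{eq:def}
\shapley(D,q,f)=\sum_{E\subseteq\Dn\setminus\{f\}}
\frac{|E|!\,(m-1-|E|)!}{m!}\,\bigl(v(E\cup\{f\})-v(E)\bigr).
\end{equation}
\end{defi}

(In~\cite{LBKS21}, the constant $q(\Dx)$ is subtracted from $v$, which does not
affect the differences.) The numerator of the coefficient counts the orderings
of $\Dn$ in which $E$ is the set of facts before $f$. Adding facts never
falsifies a CQ. So, when $q$ is a CQ, $m!\cdot\shapley(D,q,f)$ is the number of
orderings in which the entry of $f$ turns $q$ from false to true.

Our first formula is the one for tractability. Define the polynomial
\[
P_{D,q}(t)=\sum_{E\subseteq\Dn}t^{|E|}(1-t)^{m-|E|}\,v(E).
\]
For $t\in[0,1]$, this is the probability that $q$ is satisfied when all
exogenous facts are kept and each endogenous fact is kept independently with
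probability $t$.

\begin{lem}[Owen~\cite{Owe72}]\label{lem:owen}
Let $D^+$ and $D^-$ be obtained from $D$ by making $f$ exogenous and by deleting
$f$, respectively. Then
\[
\shapley(D,q,f)=\int_0^1\bigl(P_{D^+,q}(t)-P_{D^-,q}(t)\bigr)\,dt .
\]
\end{lem}

\begin{proof}
Substitute the beta integral $k!\,(m-1-k)!/m!=\int_0^1t^k(1-t)^{m-1-k}\,dt$,
with $k=|E|$, into~\eqref{eq:def}.
\end{proof}

The second formula is the one for hardness. Its right-hand side does not depend
on $f$.

\begin{lem}\label{lem:prime}
If the number of endogenous facts is a prime $p$, then
\[
p!\cdot\shapley(D,q,f)\equiv\sum_{E\subseteq\Dn}(-1)^{|E|}\,v(E)\pmod p .
\]
\end{lem}

\begin{proof}
All congruences are modulo $p$. For $0\le k\le p-1$, Wilson's theorem gives
\[
-1\equiv(p-1)!=(p-1)(p-2)\cdots(p-k)\cdot(p-1-k)!\equiv(-1)^k\,k!\,(p-1-k)! .
\]
Thus $k!\,(p-1-k)!\equiv(-1)^{k+1}$, and~\eqref{eq:def} yields
\[
p!\cdot\shapley(D,q,f)\equiv\sum_{E\subseteq\Dn\setminus\{f\}}
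\Bigl((-1)^{|E|+1}\,v(E\cup\{f\})+(-1)^{|E|}\,v(E)\Bigr).
\]
Every subset of $\Dn$ appears here exactly once, with the required sign.
\end{proof}

\begin{exa}
Consider $\qrst$ with $\Dn=\{R(1),T(2),T(3)\}$ and $\Dx=\{S(1,2),S(1,3)\}$. Of
the six orderings of $\Dn$, the fact $R(1)$ turns the query true in four, and
each $T$-fact does so in one. For $f=R(1)$, Lemma~\ref{lem:owen} indeed gives
$\int_0^1(1-(1-t)^2)\,dt=4/6$. The sets $E$ with $v(E)=1$ have sizes $2$, $2$
and $3$, so the sum in Lemma~\ref{lem:prime} is $1$. The counts $4$, $1$ and $1$
are all congruent to it modulo $3$.\qed
\end{exa}

\section{Complexity Results}\label{sec:complexity}

We now prove the dichotomy of~\cite[Theorem~4.1]{LBKS21}. The query may contain
constants and repeated variables, and it need not be connected.

\begin{thm}\label{thm:main}
Fix a Boolean CQ $q$ without self-joins. The problem of computing
$\shapley(D,q,f)$ from $D$ and $f$ is solvable in polynomial time when $q$ is
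hierarchical, and is $\fpsharpp$-complete when it is not.
\end{thm}

\subsection{Tractability side}
A polynomial with integer coefficients can be integrated term by term. By
Lemma~\ref{lem:owen}, it is therefore enough to prove the following.

\begin{lem}\label{lem:tractable}
Fix a hierarchical Boolean CQ $q$ without self-joins. Given $D$, the
coefficients of $P_{D,q}$ can be computed in polynomial time.
\end{lem}

\begin{proof}
If $q$ has no variables, then its atoms are facts. In this case, $P_{D,q}=0$ if
one of them is missing from $D$, and otherwise $P_{D,q}=t^e$, where $e$ of them
are endogenous.

If $q$ has variables, choose $x$ such that $A_x$ is maximal under inclusion. Let
$q'$ consist of the atoms outside $A_x$. For each constant $a$ of $D$, let $q_a$
consist of the atoms of $A_x$ with $a$ substituted for $x$. No variable $y$
occurs in both $A_x$ and $q'$: otherwise, $A_y$ would meet $A_x$ without being
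contained in it, and so would strictly contain it. Hence, on subsets of $D$, the
query $q$ is equivalent to $q'\wedge\bigvee_a q_a$.

As $q$ has no self-joins, a fact can match at most one atom of $q$. If that atom
is in $A_x$, then the fact also determines the value of $x$. Thus, $q'$ and the
queries $q_a$ depend on pairwise disjoint sets of facts, and by independence,
\[
P_{D,q}=P_{D,q'}\cdot\Bigl(1-\prod_a\,(1-P_{D,q_a})\Bigr).
\]
The queries on the right are hierarchical, have no self-joins, and have fewer
variables than $q$. So the recursion has constant depth and $O(|D|)$ branches at
each step. Every polynomial that it computes, including the partial products, is
the probability of an event, that is, a sum of terms $t^{|E|}(1-t)^{m-|E|}$ over
distinct sets $E\subseteq\Dn$, where $m=|\Dn|$. Its degree is therefore at most
$m$, and its coefficients are integers of absolute value at most
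$\sum_E2^{m-|E|}=3^m$. The running time is polynomial.
\end{proof}

\subsection{Hardness side}
The problem is in $\fpsharpp$, since $|\Dn|!\cdot\shapley(D,q,f)$ counts the
orderings of $\Dn$ that have a property checkable in polynomial time. To
complete the proof of Theorem~\ref{thm:main}, it remains to show the following.

\begin{prop}\label{prop:hard}
For every non-hierarchical Boolean CQ $q$ without self-joins, \#SAT reduces in
polynomial time to computing $\shapley(D,q,f)$.
\end{prop}

We translate a formula into a bipartite graph, and the graph into a database.
Recall that a set of vertices is \emph{independent} if it does not contain both
ends of any edge.

\begin{lem}\label{lem:graph}
Let $\varphi$ be a CNF formula with $n\ge1$ variables and $r$ clauses, none of
them empty, and let $N\ge6n+r$. In time polynomial in $N$, one can construct a
bipartite graph with exactly $N$ vertices, none of them isolated, such that
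\[
\sum_{I\text{ independent}}(-1)^{|I|}=\#\varphi .
\]
\end{lem}

\begin{proof}
For each variable $X_i$, take a triple $\{X_i,\neg X_i,Z_i\}$ of left vertices,
where $Z_i$ is a new symbol. Form a list of sets of left vertices: first the $r$
clauses, viewed as sets of literals, and then the three two-element subsets of
each triple. Repeat the last entry until the list has length $N-3n$. Each entry
of the list is a right vertex, adjacent to its elements. (See
Figure~\ref{fig:graph}.) No vertex is isolated.

An independent set consists of a set $B$ of left vertices and any collection of
entries that are disjoint from $B$. If there are $s$ such entries, then the
total contribution of $B$ to the sum is $(-1)^{|B|}(1-1)^s$, which vanishes
unless $s=0$. So the sum equals $\sum_B(-1)^{|B|}$, taken over the sets $B$ that
\emph{meet every clause and contain at least two members of every triple}.

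If such a set $B$ contains both $X_i$ and $\neg X_i$ for some $i$, take the
least such $i$, and add $Z_i$ to $B$ if it is absent or remove it if it is
present. This pairs $B$ with another set of the same kind and the opposite sign,
so all these sets cancel. The remaining sets contain, for each $i$, the vertex
$Z_i$ and exactly one of $X_i$ and $\neg X_i$, and they meet every clause. They
correspond one-to-one to the satisfying assignments of $\varphi$. Each has size
$2n$, and so contributes $+1$.
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[dot/.style={circle,fill,inner sep=1.6pt},yscale=0.75]
\node[dot,label=left:{$X_1$}]      (x)  at (0,2.5) {};
\node[dot,label=left:{$\neg X_1$}] (nx) at (0,1.5) {};
\node[dot,label=left:{$Z_1$}]      (z)  at (0,0.5) {};
\node[dot,label=right:{$\{X_1\}$ (the clause)}] (c)  at (3,3) {};
\node[dot,label=right:{$\{X_1,\neg X_1\}$}]     (e1) at (3,2) {};
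\node[dot,label=right:{$\{X_1,Z_1\}$}]          (e2) at (3,1) {};
\node[dot,label=right:{$\{\neg X_1,Z_1\}$}]     (e3) at (3,0) {};
\draw (x)--(c) (x)--(e1) (nx)--(e1) (x)--(e2) (z)--(e2) (nx)--(e3) (z)--(e3);
\end{tikzpicture}
\caption{The graph of Lemma~\ref{lem:graph} for $\varphi=X_1$ and $N=7$.}
\label{fig:graph}
\end{figure}

\begin{lem}\label{lem:database}
Fix a non-hierarchical Boolean CQ $q$ without self-joins. Given a bipartite
graph without isolated vertices, one can construct in polynomial time a database
$D$ whose endogenous facts are distinct facts $f_u$, one for each vertex $u$,
with the following property. For every set $U$ of vertices,
$\Dx\cup\{f_u\mid u\in U\}$ satisfies $q$ if and only if $U$ is not independent.
\end{lem}

\begin{proof}
Since $q$ is not hierarchical, it has variables $x,y$ and atoms
$\alpha\in A_x\setminus A_y$, $\beta\in A_x\cap A_y$ and
$\gamma\in A_y\setminus A_x$. Regard the vertices as constants, and fix a
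constant $c$. For an edge $ab$ with left end $a$ and right end $b$, let $h_{ab}$
map $x$ to $a$, $y$ to $b$, and all other variables to $c$. Let $D$ consist of
the images of the atoms of $q$ under all the maps $h_{ab}$. The fact
$f_a=h_{ab}(\alpha)$ depends only on $a$ and determines it, and likewise
$f_b=h_{ab}(\gamma)$ depends only on $b$ and determines it. Make these facts
endogenous, and all others exogenous. As $q$ has no self-joins, each atom of $q$
can match only its own images in $D$.

If $U$ contains both ends of an edge $ab$, then $h_{ab}$ is a homomorphism to
$\Dx\cup\{f_u\mid u\in U\}$. Conversely, let $h$ be any homomorphism to this
set. Then $h(\beta)=h_{ab}(\beta)$ for some edge $ab$, so $h(x)=a$ and $h(y)=b$.
The only image of $\alpha$ in $D$ with the value $a$ for $x$ is $f_a$. Hence
$h(\alpha)=f_a$, and so $a\in U$. In the same way, $b\in U$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
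Let $\varphi$ have $n$ variables and $r$ clauses. We may assume that $n\ge1$ and
that no clause is empty, since $\#\varphi$ is trivial otherwise. Given a prime
$p\ge6n+r$, apply Lemma~\ref{lem:graph} with $N=p$, and then
Lemma~\ref{lem:database}. We obtain a database $D_p$ with $p$ endogenous facts.
Let $f$ be any of them. The sum of $(-1)^{|U|}$ over all sets $U$ of vertices is
zero, so Lemma~\ref{lem:prime} gives
\begin{equation}\label{eq:main}
p!\cdot\shapley(D_p,q,f)\equiv\sum_{U\text{ not independent}}(-1)^{|U|}
=-\sum_{I\text{ independent}}(-1)^{|I|}=-\#\varphi\pmod p .
\end{equation}
Do this for the $n$ smallest primes $p\ge6n+r$. They are among the first $7n+r$
primes, so by Chebyshev's bound they are polynomial in $n+r$, and trial division
finds them in polynomial time. Their product exceeds $2^n\ge\#\varphi$. The
Chinese remainder theorem now recovers $\#\varphi$.
\end{proof}

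\begin{exa}
The graph of Figure~\ref{fig:graph} is a hexagon with the clause vertex attached
to $X_1$. Let $f$ be the fact of the clause vertex. It turns the query true
exactly when the vertices before it form an independent set of the hexagon that
contains $X_1$. There are $1$, $3$ and $1$ such sets of sizes $1$, $2$ and $3$,
respectively. Therefore,
\[
7!\cdot\shapley(D_7,q,f)=1!\,5!+3\cdot2!\,4!+3!\,3!=300\equiv-1\pmod7 ,
\]
in agreement with $\#\varphi=1$.\qed
\end{exa}

\begin{rem}
Equation~\eqref{eq:main} holds for every endogenous fact. So, for the queries of
Proposition~\ref{prop:hard}, the problem stays hard even if the algorithm may
choose the fact whose value it reports. This includes the problem of computing
the largest Shapley value, whose hardness was studied in~\cite{BFL24}.\qed
\end{rem}

\section{Related Proofs}\label{sec:related}

\subsection*{Linear systems}
The original hardness proof~\cite{LBKS21} builds $n+2$ databases, of two
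different kinds, from a bipartite graph with $n$ vertices. Their Shapley values
give linear equations in the numbers of independent sets of each size, and the
equations are solvable by a determinant evaluation of Bacher~\cite{Bac02}. This
settles $\qrst$, and a second reduction handles the other queries. The method
was used earlier for matching games~\cite{AK14}, and a recent paper describes it
as the usual way of proving that a Shapley value is hard~\cite{STGK26}.

Two later proofs simplify and generalize this argument. Kara, Olteanu and
Suciu~\cite{KOS24} replace the variables of a Boolean function by disjunctions
of fresh variables, solve a linear system for each variable, and combine the
solutions through a recurrence on the numbers of models of each size. They then
transfer the result to queries. Bienvenu, Figueira and Lafourcade~\cite{BFL24}
attach to the database a gadget with a distinguished fact, and vary the gadget
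to obtain an invertible system for the numbers of satisfying sets of each size.
Both papers prove general results beyond Theorem~\ref{thm:main}, which we do not
reprove.

Each of the three proofs also imports a separate hardness theorem: that of
counting independent sets in bipartite graphs, or equivalently the models of a
positive bipartite DNF formula~\cite{PB83}, or that of generalized model
counting~\cite{KS21}. In our proof, Lemma~\ref{lem:prime} takes the place of the
linear system and of the gadgets that generate it, and Lemma~\ref{lem:graph}
takes the place of the imported theorem. In exchange, we use the three facts
about primes listed in Section~\ref{sec:prelim}.

\subsection*{Primes and alternating sums}
Brightwell and Winkler~\cite{BW91} showed that counting linear extensions is
$\sharpp$-complete by computing the number of satisfying assignments of a
formula modulo many primes. Our reduction has the same outer structure. Roune
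and S\'aenz-de-Cabez\'on~\cite{RS13} expressed $\#\varphi$, up to sign, as an
alternating sum over the independent sets of a graph with a triangle for each
variable and a vertex for each clause. Lemma~\ref{lem:graph} subdivides their
triangles to make the graph bipartite, and repeats a vertex to control its size.
Lemma~\ref{lem:prime} is what connects these two ideas to the Shapley value. We
know of no earlier use of this congruence for proving hardness, although it is
elementary enough to have been noticed before.

\subsection*{Algorithms for hierarchical queries}
The algorithm of~\cite{LBKS21} counts the satisfying sets of each size by
dynamic programming. Deutch et al.~\cite{DFKM22} obtain these counts by
interpolation from probabilistic query evaluation, and Abo Khamis et
al.~\cite{ACKRT25} obtain them from a general algebraic algorithm for
hierarchical queries. Lemma~\ref{lem:tractable} is in the same spirit. It runs
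the recursion of Dalvi and Suciu~\cite{DS04} once with a symbolic probability,
and we claim no new idea for this side.

\section{Conclusions}\label{sec:conclusions}

We proved the dichotomy for Boolean CQs without self-joins from two formulas for
the Shapley coefficients. Writing them as integrals gives the algorithm, and
reading them modulo a prime gives the hardness.

Both formulas hold for every Boolean query. The absence of self-joins is used
only in Lemmas~\ref{lem:tractable} and~\ref{lem:database}, and it would be
interesting to know for which queries with self-joins the alternating sum of
Lemma~\ref{lem:prime} is hard. Like the original reduction, ours uses exogenous
facts and makes several oracle calls. We leave open whether a comparably short
argument can avoid either of them.

\end{document}
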